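# What Can Options Hide from Bisimulation?

Claude

*Autonomous unpublished manuscript*

## Abstract

Options are thought to help transfer between Markov Decision Processes because they conceal low-level differences between tasks. We determine how much they can conceal, by comparing the option-bisimulation metric $d_O$ of Castro & Precup (2010) with the one-step metric $d_\sim$. For options of independent random duration there is a sharp threshold in the discount factor $\gamma$: the radius of the largest disc about the origin on which the generating function of the duration is one-to-one. Above it, option-bisimilar states can have different optimal values. Below it, option-bisimulation coincides with bisimulation, and $d_O\le d_\sim\le 4d_O^{\alpha}$ with an exponent $\alpha>0$ that does not depend on the MDP. When the radius exceeds one, the best exponent is of order $1-\gamma$, unless the options are primitive. A similar upper bound holds for state-dependent termination probabilities that are positive and Lipschitz in $d_O$. Such options can shrink a fixed difference exponentially in the horizon, but no further.

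## Introduction

An agent that has solved one task can reuse its policy in another if the two are sufficiently alike. Bisimulation metrics (Ferns et al., 2004) make this precise for Markov Decision Processes (MDPs). They compare tasks one step at a time, so they register every difference in low-level dynamics. Castro & Precup (2010) argued that temporally extended actions should smooth out such differences. They defined bisimulation and its metric for options (Sutton et al., 1999), and observed better transfer with options than with primitive actions.

This raises a question which, to our knowledge, has not been studied. If two states are close at the level of options, how different can they be one step at a time? The answer limits the benefit that can be expected from smoothing. It also tells us whether a match found with options can still be trusted once the agent is allowed to interrupt them.

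We show that the answer is governed by the way options terminate. Suppose that an option repeats an action for one or two steps, with equal probability. Then differences between states can be erased if $\gamma>1/2$, and never if $\gamma<1/2$. If instead the option stops with a fixed positive probability at each step, nothing is erased at any discount factor, however long the option lasts on average. Both facts follow from one criterion on the generating function of the duration.

The quantitative question is harder. Recovering a one-step model from an option model involves a matrix inversion, and the direct bounds deteriorate with the number of states. We prove Hölder bounds that are independent of the numbers of states and actions, and show that their dependence on the horizon has the right order.

We begin with notation and related work. We then determine when options erase differences, and how far they can shrink the differences that remain. Finally, we compute the threshold for common duration distributions.

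## Background

Let $\langle S,A,P,R\rangle$ be a finite MDP with discount factor $\gamma\in(0,1)$ and optimal value functions $V^*$ and $Q^*$. We write $P_a$ and $R_a$ for the transition matrix and reward vector of action $a$. Rewards are scaled to lie in $[0,1-\gamma]$. A source and a target task are treated as one MDP on the disjoint union $S_1\cup S_2$.

For each action $a$ we consider an option, available everywhere, that takes $a$ until it terminates. This also covers options with arbitrary stationary internal policies: regard one step of each policy as an action, so that the underlying MDP is the one in which options may be interrupted. If the option lasts $\tau\ge1$ steps, its model is

$$\mathfrak R_a(s)=\mathbb E_s\sum_{k<\tau}\gamma^kR_a(s_k),\qquad \mathfrak P_a(s,s')=\mathbb E_s\big[\gamma^\tau\mathbf 1\{s_\tau=s'\}\big].$$

For an equivalence relation $E$ on $S$, let $\mathcal U_E$ be the space of real functions that are constant on its classes. The definitions of Givan et al. (2003) and Castro & Precup (2010) can be written as follows.

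**Definition 1.** *$E$ is a bisimulation if $R_a\in\mathcal U_E$ and $P_a\mathcal U_E\subseteq\mathcal U_E$ for all $a$. It is an option-bisimulation if $\mathfrak R_a\in\mathcal U_E$ and $\mathfrak P_a\mathcal U_E\subseteq\mathcal U_E$ for all $a$.*

Given a semimetric $d$, call $u$ *feasible* if $0\le u\le1$ and $u(s)-u(t)\le d(s,t)$ for all $s,t$. The Kantorovich distance $T_K(d)(\mu,\nu)$ is the maximum of $\mu u-\nu u$ over feasible $u$. By duality, it is also the least expectation of $\min(d,1)$ over couplings of $\mu$ and $\nu$. A sub-probability distribution is completed by placing its missing mass on a dummy state at distance 1 from all others.

The metrics $d_\sim$ and $d_O$ are the least fixed points of[^1]

$$F(d)(s,t)=\max_a\big(|R_a(s)-R_a(t)|+\gamma T_K(d)(P_a(s,\cdot),P_a(t,\cdot))\big),$$

$$F_O(d)(s,t)=\max_a\big(|\mathfrak R_a(s)-\mathfrak R_a(t)|+\gamma T_K(d)(\mathfrak P_a(s,\cdot),\mathfrak P_a(t,\cdot))\big).$$

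They vanish exactly on bisimilar and option-bisimilar pairs, respectively. By monotonicity, $F(d)\le d$ implies $d_\sim\le d$, and likewise for $F_O$. Moreover $d_\sim\le1$, and $V^*$ and $Q^*(\cdot,a)$ are 1-Lipschitz for $d_\sim$ (Ferns et al., 2004).

[^1]: Since $\mathfrak P_a$ is already discounted, one may prefer to drop the factor $\gamma$ in $F_O$. All statements and proofs below also hold for that variant.

We study two kinds of termination. For **timed options**, $\tau$ is drawn independently of the trajectory, with $\Pr(\tau=k)=p_k$. Examples are fixed action persistence (Metelli et al., 2020) and random action repetition (Dabney et al., 2021). With $g(z)=\sum_{k\ge1}p_kz^k$ and $h(z)=(1-g(z))/(1-z)$, we have

$$\mathfrak P_a=g(\gamma P_a),\qquad \mathfrak R_a=h(\gamma P_a)R_a.\tag{1}$$

**Soft options** stop on arrival in $s$ with probability $\beta_a(s)>0$, as with the sigmoid terminations of Bacon et al. (2017). Put $B_a=\operatorname{diag}(\beta_a)$, $W_a=\gamma P_a(I-B_a)$ and $G_a=(I-W_a)^{-1}$. Summing over durations, and using $G_a=I+G_aW_a$, gives

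$$\mathfrak P_a=\gamma G_aP_aB_a,\qquad \mathfrak R_a=G_aR_a,\qquad G_a=I+\mathfrak P_a(B_a^{-1}-I).\tag{2}$$

Several authors have combined state abstraction with options (e.g., Ravindran & Barto, 2003; Abel et al., 2020; Huang et al., 2026). Cipollone et al. (2025) show that abstractions realized by options are strictly more expressive than bisimulation. Grimm et al. (2021) show that multi-step value equivalence can be weaker than its one-step version. Tao et al. (2025) bound transfer loss in terms of the one-step metric. We know of no earlier bound on that metric in terms of the option metric.

Outside reinforcement learning, it is classical that sampling preserves the controllability of a linear system if it keeps distinct eigenvalues distinct (Kalman et al., 1963). Theorem 3 rests on the same observation. Inverting a generating function is also the basis of decompounding (Bøgsted & Pitts, 2010). Barsotti et al. (2014) estimate $P$ from $g(P)$ when $g$ is unknown and states are observed exactly. Our use of polynomial approximation is modeled on decay estimates for inverses of band matrices (Demko et al., 1984).

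## When do options erase differences?

**Definition 2.** *The radius of univalence $\rho\in[0,\infty]$ of a duration distribution is the supremum of the $r\ge0$ such that the series $g$ converges and is one-to-one on $\{z\in\mathbb C:|z|<r\}$.*

Note that $h$ has no zero in $|z|<\rho$. Indeed, $|g(z)|<1$ when $|z|<1$. If $\rho>1$, injectivity gives $g(z)\ne1$ for $z\ne1$, and $h(1)=g'(1)\neq0$.

**Theorem 3.** *For timed options with $\gamma<\rho$, an equivalence relation is an option-bisimulation if and only if it is a bisimulation.*

**Proof:** A holomorphic function of a matrix is a polynomial in that matrix, so it preserves the matrix's invariant subspaces. By (1), every bisimulation is therefore an option-bisimulation. Conversely, the spectrum of $\gamma P_a$ lies in $|z|<\rho$, so $\gamma P_a=g^{-1}(\mathfrak P_a)$. If $E$ is an option-bisimulation, then $P_a$ preserves $\mathcal U_E$, and $R_a=(1/h)(\gamma P_a)\mathfrak R_a\in\mathcal U_E$. □

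The converse requires a construction, since the eigenvalues of a stochastic matrix cannot be prescribed freely. We give the target an extra coordinate whose effect on the rest of the state cancels on average over the duration.

**Theorem 4.** *For timed options with $\gamma>\rho$, there are a source and a target with two actions such that every target state is option-bisimilar to a source state, but some option-bisimilar pair has different values of $V^*$.*

**Proof:** Since $\gamma>\rho$, there are distinct $z_1,z_2$ in the open unit disc with $g(\gamma z_1)=g(\gamma z_2)$. Choose $m\ge3$ so that both are interior to the convex hull of the powers of $\omega=e^{2\pi i/m}$. There are then strictly positive distributions $\mu,\nu$ on $\mathbb Z_m$ with $\sum_j\mu_j\omega^j=z_1$ and $\sum_j\nu_j\omega^j=z_2$. Let $\eta=\min_j\mu_j$.

The source has states $x\in\mathbb Z_m$ and the target has states $(x,y)\in\mathbb Z_m^2$. Each also has an absorbing state. The action *stop* leads to the absorbing state, and pays $1-\gamma$ if $x=0$. All other rewards are zero. The action *go* has transition matrix $X(x,x')=\mu_{x'-x}$ in the source, and

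$$P\big((x,y),(x',y')\big)=\big(\mu_{x'-x}+\eta\operatorname{Re}\omega^{y-x'}\big)\,\nu_{y'-y}$$

in the target. The first factor is nonnegative and sums to one over $x'$. Hence $P$ is stochastic, and it maps the function $\omega^y$ to $z_2\omega^y$.

For a real function $u$ of $x$ alone, let $\ell(u)=\sum_x\omega^{-x}u(x)$. Then

$$\ell(Xu)=z_1\ell(u),\qquad Pu(x,y)=Xu(x)+\eta\operatorname{Re}\big(\omega^y\ell(u)\big).\tag{3}$$

By induction on $k$,

$$P^ku(x,y)=X^ku(x)+\eta\operatorname{Re}\Big(\frac{z_1^k-z_2^k}{z_1-z_2}\,\omega^y\ell(u)\Big).$$

Multiply by $p_k\gamma^k$ and sum. The last term disappears because $g(\gamma z_1)=g(\gamma z_2)$, so $g(\gamma P)u=g(\gamma X)u$. The model of the *stop* option also depends only on $x$. Thus grouping states by $x$, with one more class for the absorbing states, is an option-bisimulation.

Let $v$ be the optimal value function of the source on $\mathbb Z_m$. Then $v(x)=\gamma Xv(x)$ for $x\ne0$, and $v(0)=1-\gamma>\gamma Xv(0)$. Hence

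$$(1-\gamma z_1)\ell(v)=\ell(v-\gamma Xv)=v(0)-\gamma Xv(0)>0,$$

so $\ell(v)\ne0$. Suppose that $V^*(x,y)=v(x)$ for all $x,y$. The Bellman equation at $(1,y)$, together with (3), gives $\operatorname{Re}(\omega^y\ell(v))=0$ for every $y$. This is impossible for $m\ge3$. □

For soft options there is no threshold.

**Theorem 5.** *For soft options, let $E$ be an equivalence relation with $\beta_a\in\mathcal U_E$ for all $a$. Then $E$ is an option-bisimulation if and only if it is a bisimulation.*

**Proof:** The matrices that preserve $\mathcal U_E$ form an algebra, which contains $B_a$ and the inverse of each of its invertible members. By (2), if it contains either $P_a$ or $\mathfrak P_a$, then it contains $G_a$, and hence both of them. In that case $R_a\in\mathcal U_E$ if and only if $\mathfrak R_a\in\mathcal U_E$. □

Both conditions on $\beta$ are needed. If the option cannot stop in the middle of a two-step corridor, it does not distinguish the reward sequences $(\gamma c,0)$ and $(0,c)$.

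For the condition $\beta\in\mathcal U_E$, take one action and zero rewards. Let $x,y$ be absorbing with $\beta=1$, and let $x',y'$ lead to them and have $\beta=1/2$. Let $s$ move to $x$ or $y'$, and $t$ to $y$ or $x'$, with probabilities $p$ and $1-p$, where $p=(1-p)(1+\gamma)/2$. From both $s$ and $t$, the option assigns weight $\gamma p$ to each of $\{x,x'\}$ and $\{y,y'\}$. These two classes and $\{s,t\}$ form an option-bisimulation. It is not a bisimulation, since $p<1/2$.

## How far can options shrink distances?

Timed options never increase distances.

**Lemma 6.** *For timed options, $d_O\le d_\sim$.*

**Proof:** The map $\mathcal Tu=R_a+\gamma P_au$ preserves feasibility for $d_\sim$. So if $u$ is feasible, then so is $\sum_kp_k\mathcal T^ku=\mathfrak R_a+\mathfrak P_au$. All rows of $\mathfrak P_a$ have the same mass, so the dummy state plays no role. Applying this to $u$ and to $1-u$ gives

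$$|\mathfrak R_a(s)-\mathfrak R_a(t)|+|\mathfrak P_au(s)-\mathfrak P_au(t)|\le d_\sim(s,t).$$

Hence $F_O(d_\sim)\le d_\sim$. □

For the reverse direction, we show that $P_a$ acts boundedly on functions that are Hölder continuous for $d_O$. Put $D=\min(d_O,1)$. For $\alpha\in(0,1]$, let $[u]_\alpha\in[0,\infty]$ be the least constant with $|u(s)-u(t)|\le[u]_\alpha D(s,t)^\alpha$ for all $s,t$. Let $\|u\|_{(\alpha)}=\max(\|u\|_\infty,[u]_\alpha)$, and note that $\|u\|_{(\alpha)}\le\|u\|_{(1)}$. For matrices, $\|\cdot\|_\infty$ and $\|\cdot\|_{(1)}$ are the corresponding operator norms.

The next three lemmas apply to both kinds of options.

**Lemma 7.** $\|\mathfrak R_a\|_{(1)}\le1$ *and* $\|\mathfrak P_a\|_{(1)}\le2/\gamma$.

**Proof:** The first claim follows from $0\le\mathfrak R_a\le1$ and $d_O=F_O(d_O)$. If $\|u\|_{(1)}\le1$, then its positive and negative parts, extended by zero to the dummy state, are feasible for $d_O$. So $|\mathfrak P_au^\pm(s)-\mathfrak P_au^\pm(t)|\le\min(1,d_O(s,t)/\gamma)\le D(s,t)/\gamma$. Also $\|\mathfrak P_au\|_\infty\le1$. □

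The second lemma is a standard interpolation inequality (see Bergh & Löfström, 1976), which we prove for completeness.

**Lemma 8.** *Let $Z$ be a real matrix with $\|Z\|_\infty\le M_0$ and $\|Z\|_{(1)}\le M_1$, where $M_0,M_1>0$. Then $[Zu]_\alpha\le3M_0^{1-\alpha}M_1^\alpha\|u\|_{(\alpha)}$.*

**Proof:** Let $\|u\|_{(\alpha)}\le1$. For $\delta\in(0,1]$ put $u_\delta(s)=\min_t(u(t)+\delta^{\alpha-1}D(s,t))$. Then $\|u_\delta\|_{(1)}\le\delta^{\alpha-1}$. Since $D^\alpha-\delta^{\alpha-1}D\le\delta^\alpha$, we also have $0\le u-u_\delta\le\delta^\alpha$. Therefore

$$|Zu(s)-Zu(t)|\le2M_0\delta^\alpha+M_1\delta^{\alpha-1}D(s,t).$$

This also holds for $\delta>1$, as the left side is at most $2M_0$. Take $\delta=M_1D(s,t)/M_0$, or let $\delta\to0$ if $D(s,t)=0$. □

The third lemma trades a large constant for a smaller exponent, so that discounting can absorb it.

**Lemma 9.** *Let $\alpha_0\in(0,1]$ and $C\ge e$. Suppose that $[R_a]_{\alpha_0}\le C$ and $[P_au]_{\alpha_0}\le C\|u\|_{(\alpha_0)}$ for all $a$ and $u$. Then $d_\sim\le4D^\alpha$, where $\alpha=\alpha_0(1-\gamma)/(2\ln C)$.*

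**Proof:** Put $\varepsilon=1-\gamma$ and $\theta=\varepsilon/(2\ln C)$. Then $\alpha=\theta\alpha_0$, $\theta\le\varepsilon/2$ and $C^\theta=e^{\varepsilon/2}$. By hypothesis, $T_K(D^{\alpha_0})(P_a(s,\cdot),P_a(t,\cdot))\le CD(s,t)^{\alpha_0}$. Jensen's inequality, applied to an optimal coupling, gives

$$T_K(D^\alpha)(P_a(s,\cdot),P_a(t,\cdot))\le e^{\varepsilon/2}D(s,t)^\alpha.$$

The reward difference is at most both $\varepsilon$ and $CD(s,t)^{\alpha_0}$. Since $\varepsilon\ln(e/\varepsilon)\le1$,

$$|R_a(s)-R_a(t)|\le\varepsilon^{1-\theta}C^\theta D(s,t)^\alpha\le\varepsilon(e/\varepsilon)^{\varepsilon/2}D(s,t)^\alpha\le2\varepsilon D(s,t)^\alpha.$$

Finally, $\gamma e^{\varepsilon/2}\le\sqrt{1-\varepsilon}\le1-\varepsilon/2$ and $T_K(4D^\alpha)\le4T_K(D^\alpha)$. So

$$F(4D^\alpha)\le2\varepsilon D^\alpha+4(1-\varepsilon/2)D^\alpha=4D^\alpha.\qquad\square$$

We also use the Bernstein–Walsh theorem (Walsh, 1935, Chapter IV). If $f$ is holomorphic in a neighborhood of a closed Jordan region $K$, then there are $C<\infty$, $q\in(0,1)$ and polynomials $f_n$ of degree at most $n$ with $|f-f_n|\le Cq^n$ on $K$.

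**Theorem 10.** *Consider timed options, and let $0<\gamma_0\le r<\rho$. There is $c>0$, depending only on $g$, $\gamma_0$ and $r$, such that every finite MDP with discount factor $\gamma\in[\gamma_0,r]$ satisfies*

$$d_O\le d_\sim\le4\,d_O^{\,c(1-\gamma)}.$$

*In particular, if $\rho>1$, a single $c$ works for all $\gamma\in[1/2,1)$.*

**Proof:** The first inequality is Lemma 6. Below, all constants depend only on $g$, $\gamma_0$ and $r$.

Fix $r'\in(r,\rho)$. The set $K=g(\{|z|\le r'\})$ is a closed Jordan region, and contains a disc $|w|\le b$ with $0<b\le1$. Let $\psi$ be either $z$ or $1/h(z)$. Apply the Bernstein–Walsh theorem to $\psi\circ g^{-1}$, with one $q$ for both choices. By symmetry under conjugation, we may take the $f_n$ to have real coefficients. Put $e_0=f_0$ and $e_n=f_n-f_{n-1}$, so that $|e_n|\le C_1q^n$ on $K$. We bound $e_n(\mathfrak P_a)$ in two ways.

First, $e_n(\mathfrak P_a)=(e_n\circ g)(\gamma P_a)$. By Cauchy's estimate, the $j$-th Taylor coefficient of $e_n\circ g$ has modulus at most $C_1q^n(r')^{-j}$. As $\|\gamma P_a\|_\infty\le r$,

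$$\|e_n(\mathfrak P_a)\|_\infty\le\frac{C_1q^n}{1-r/r'}.$$

The same estimate applied to $\psi-f_n\circ g$ shows that $\psi(\gamma P_a)=\sum_ne_n(\mathfrak P_a)$.

Second, the $j$-th coefficient of $e_n$ itself has modulus at most $C_1q^nb^{-j}$. With $L=4/(\gamma_0b)$, Lemma 7 gives

$$\|e_n(\mathfrak P_a)\|_{(1)}\le C_1q^n\sum_{j=0}^n(L/2)^j\le C_1q^nL^n.$$

Choose $\alpha_0\in(0,1]$ with $qL^{\alpha_0}<1$. By Lemma 8,

$$[\psi(\gamma P_a)u]_{\alpha_0}\le\frac{3C_1}{1-r/r'}\sum_{n\ge0}(qL^{\alpha_0})^n\,\|u\|_{(\alpha_0)}=C_2\|u\|_{(\alpha_0)}.$$

For $\psi=z$ this gives $[P_au]_{\alpha_0}\le(C_2/\gamma_0)\|u\|_{(\alpha_0)}$. For $\psi=1/h$ and $u=\mathfrak R_a$ it gives $[R_a]_{\alpha_0}\le C_2$. Lemma 9 completes the proof. □

For soft options the exponent is explicit. When $\beta$ is constant, $N$ below can be taken to be the mean duration.

**Theorem 11.** *Consider soft options and $\gamma\ge1/2$. Suppose that each function $1/\beta_a$ is at most $N$ and is $N$-Lipschitz for $d_O$. Then*

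$$d_\sim\le4\,d_O^{\,\alpha},\qquad \alpha=\frac{1-\gamma}{68N\ln(192N^{3/2})}.$$

**Proof:** We drop the subscript $a$. The hypotheses give $\|1/\beta\|_{(1)}\le N$. By the product rule, $\|B^{-1}\|_{(1)}\le2N$ and $\|B^{-1}-I\|_{(1)}\le2N-1$. Then (2) and Lemma 7 give $\|G\|_{(1)}\le8N$. So $\|e^{-\lambda G}\|_{(1)}\le e^{8N\lambda}$ for $\lambda\ge0$.

On the unit disc, $e^{-\lambda/(1-z)}=\sum_jc_jz^j$ has modulus at most $e^{-\lambda/2}$. Parseval's identity gives $\sum_j|c_j|^2\le e^{-\lambda}$. Since $\|W\|_\infty\le1-1/N$, the Cauchy–Schwarz inequality gives

$$\|e^{-\lambda G}\|_\infty\le\sum_j|c_j|(1-1/N)^j\le\sqrt N\,e^{-\lambda/2}.$$

In particular, $G^{-1}=\int_0^\infty e^{-\lambda G}\,d\lambda$.

By (2), $R=G^{-1}\mathfrak R$ and $P=G^{-1}Y$, where $Y=\gamma^{-1}\mathfrak PB^{-1}$. We have $\|Y\|_\infty\le N$ and $\|Y\|_{(1)}\le16N$. So Lemma 8 applies to both $e^{-\lambda G}$ and $e^{-\lambda G}Y$, with

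$$M_0=16N^{3/2}e^{-\lambda/2},\qquad M_1=16N^{3/2}e^{8N\lambda}.$$

For $\alpha_0=1/(34N)$ we get $3M_0^{1-\alpha_0}M_1^{\alpha_0}\le48N^{3/2}e^{-\lambda/4}$. Integrating over $\lambda$ verifies the hypotheses of Lemma 9 with $C=192N^{3/2}$. □

It follows that a match found with options also supports the transfer of primitive actions.

**Corollary 12.** *Let $\alpha$ be the exponent of Theorem 10 or 11, under the corresponding hypotheses. For $t\in S_2$, let $s\in S_1$ minimize $d_O(s,t)$, and let $a$ be an optimal action at $s$. Then $V^*(t)-Q^*(t,a)\le8\,d_O(s,t)^\alpha$.*

**Proof:** As in Theorem 5 of Castro & Precup (2010), the left side equals $(V^*(t)-V^*(s))+(Q^*(s,a)-Q^*(t,a))$. This is at most $2d_\sim(s,t)$. □

The factor $1-\gamma$ in these exponents cannot be improved, even if we only wish to compare optimal values.

**Theorem 13.** *Fix a duration distribution with $1<\rho<\infty$. Let $\alpha^*(\gamma)$ be the supremum of the $\alpha$ for which $d_\sim\le Cd_O^\alpha$ holds with some $C$ independent of the MDP. Then $\alpha^*(\gamma)=\Theta(1-\gamma)$ as $\gamma\to1$. The same holds with $|V^*(s)-V^*(t)|$ in place of $d_\sim(s,t)$.*

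**Proof:** The lower bound is Theorem 10. For the upper bound, note that $0<p_1<1$: if $p_1=0$ then $g'(0)=0$ and $\rho=0$, and if $p_1=1$ then $\rho=\infty$.

Take states $0,\dots,n,\bot$ and actions $0,1$. In state $j\ge1$, action $j\bmod2$ leads to $j-1$ and the other action leads to $\bot$. States $0$ and $\bot$ are absorbing. The reward is $1-\gamma$ in state $0$ and zero elsewhere. Then $V^*(n)-V^*(\bot)=\gamma^n$.

From $j\ge2$, an option collects no reward. It ends in $\bot$ unless it takes the correct action and lasts exactly one step. So $d_O(j,\bot)\le p_1d_O(j-1,\bot)$, and $d_O(n,\bot)\le p_1^{n-1}$. Letting $n\to\infty$ in $\gamma^n\le Cp_1^{(n-1)\alpha}$ forces $\alpha\le\ln(1/\gamma)/\ln(1/p_1)$. □

That example relies on the options being unable to follow the optimal policy. The next one shows that exponential shrinkage also occurs when there are no decisions to make and the mean duration is only two.

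**Proposition 14.** *Let $\beta\equiv1/2$. For every $n$ there is an MDP with one action, and states $s,t$, such that*

$$d_\sim(s,t)\ge\tfrac13(1-\gamma)\gamma^{2n},\qquad d_O(s,t)\le\tfrac52(1-\gamma)2^{-n}.$$

**Proof:** We measure rewards and distances in units of $1-\gamma$. The states are $(j,\pm)$ for levels $0\le j\le n$, and one absorbing state at level $-1$. From $(j,\sigma)$ the chain moves with equal probability to $(j,-\sigma)$ or to $(j-1,\sigma)$, the latter being the absorbing state if $j=0$. The reward is 1 at odd levels (including $-1$), $1/3$ at $(0,+)$, and zero elsewhere. Let $\delta_j$ and $\eta_j$ be the distances between $(j,+)$ and $(j,-)$ under $d_\sim$ and $d_O$, and let $\delta_{-1}=0$.

The successor distributions of this pair have two extreme couplings. The one that preserves levels gives

$$\delta_j\le\tfrac13\mathbf 1\{j=0\}+\tfrac\gamma2(\delta_{j-1}+\delta_j),$$

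so $\delta_j\le2/3$ for all $j$. The other costs at least $2/3$, since rewards at adjacent levels differ by at least that much. Hence equality holds above, and $\delta_n\ge\frac13(\gamma/(2-\gamma))^n\ge\frac13\gamma^{2n}$.

Let $\xi_j$ be the point mass at $(j,+)$ minus the point mass at $(j,-)$, with $\xi_j=0$ for $j<0$. Then $\xi_jP=(\xi_{j-1}-\xi_j)/2$. Here $g(z)=z/(2-z)$. With $b=\gamma/(4+\gamma)\le1/5$, we have

$$g\Big(\frac{\gamma(w-1)}2\Big)=\frac{b(w-1)}{1-bw},\qquad h\Big(\frac{\gamma(w-1)}2\Big)=\frac{1-b}{1-bw}.$$

Reading $w$ as the shift $\xi_j\mapsto\xi_{j-1}$, we obtain

$$\xi_j\mathfrak P=-b\,\xi_j+(1-b)\sum_{i\ge1}b^i\xi_{j-i},\qquad \xi_j\mathfrak R=\tfrac13(1-b)b^j.$$

Every $u$ feasible for $d_O$ has $|\xi_iu|\le\eta_i$. Therefore

$$\eta_j\le\tfrac13 5^{-j}+\tfrac15\eta_j+\sum_{i=1}^j5^{-i}\eta_{j-i}.$$

So $M=\max_j2^j\eta_j$ satisfies $M\le\frac13+(\frac15+\frac23)M$, which gives $M\le5/2$. Take $s=(n,+)$ and $t=(n,-)$. □

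## Common duration distributions

Table 1 lists the threshold for several distributions.

Table 1: Differences can be erased if $\gamma>\rho$, and cannot if $\gamma<\rho$.

| Duration | $\rho$ |
|---|---|
| Always at least two steps | $0$ |
| Uniform on $\{1,2\}$ | $1/2$ |
| Uniform on $\{1,\dots,n\}$, $n$ even | positive root of $(n+1)r^n+nr^{n+1}=1$ |
| $1+\text{Poisson}(\lambda)$ | $1/\lambda$ |
| Zeta, $p_k\propto k^{-\lambda}$ with $\lambda>1$ | $1$ |
| Geometric with parameter $\beta<1$ | $1/(1-\beta)$ |

These values follow from classical facts about univalent functions (Duren, 1983). In the first row, $g'(0)=0$. In the last, $g$ is a Möbius map with its pole at $1/(1-\beta)$.

In the uniform case, $n(1-z)^2g'(z)=1-(n+1)z^n+nz^{n+1}$. If $r$ is the stated root, this vanishes at $-r$ and has positive real part for $|z|<r$. It is the derivative of $ng$ with respect to $1/(1-z)$, which ranges over a disc. A function whose derivative has positive real part on a convex domain is one-to-one.

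In the Poisson case, $g(z)=ze^{\lambda(z-1)}$ has a critical point at $-1/\lambda$. For $|z|<1/\lambda$ it satisfies $\operatorname{Re}(zg'/g)>0$, so it is starlike and one-to-one. The zeta series has radius of convergence 1, and is one-to-one on the unit disc (Lewis, 1983).

Longer options therefore need not erase more. At $\gamma=0.9$, the value used by Castro & Precup (2010), durations uniform on $\{1,\dots,40\}$ can erase differences, while durations uniform on $\{1,\dots,42\}$ cannot.

## Discussion and future work

Our results distinguish two kinds of smoothing. Options that cannot stop in certain states, such as the hallway options of Castro & Precup (2010), can make different tasks identical. So can timed options above the threshold. Timed options with $\rho>1$, and the soft options of Theorem 11, only attenuate differences. For them, $d_O\ge(d_\sim/4)^{O(1/(1-\gamma))}$, and Theorem 13 shows that attenuation exponential in the horizon does occur. Consequently, exact option-bisimilarity certifies everything that bisimilarity does, but at long horizons approximate option-bisimilarity says little about interrupted options unless the distance is very small.

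Two questions remain open. We have not settled the boundary case $\gamma=\rho$. Also, our exponent is sharp in the horizon but not in the duration. For geometric durations with mean $N\ge2$, Theorem 11 and the proof of Theorem 13 place it between the orders $(1-\gamma)/(N\ln N)$ and $(1-\gamma)/\ln N$. It would also be interesting to extend the comparison to lax bisimulation, where the option matched to a given one may change from state to state.
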